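# On the Worst-Case Number of Active-Set Iterations in Semi-Parametric Maximum Likelihood with Interval-Censored and Panel Count Data

Claude

*Autonomous unpublished manuscript*

**Summary:** The BCA1SG algorithm of Wang, Ye and Cao computes shape-constrained semi-parametric maximum likelihood estimates (MLEs) in finitely many outer iterations. We ask how small this finite number can be guaranteed to be when each subproblem is solved exactly. For the interval-censored Cox model and the Poisson panel count model, we construct data sets with $n$ subjects and only $m=O(\log n)$ observation times. From suitable initial values, the log-likelihood is still at least $\log n$ below its maximum after $\Omega\{n^2/(\log n)^{30}\}$ outer iterations. This count is exponential in $m$, and it holds for every scaling matrix, monotone line search and schedule of inner steps. We also prove an upper bound $O\{m^5n^2\log(mn)\}$ for diagonal scaling with Armijo backtracking, when the regression coefficient stays at zero and the MLE is unique and bounded. The examples belong to this class, so within it the exponent 2 is sharp for $m=O(\log n)$.

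**Key words:** active set, generalized Rosen algorithm, interval censoring, Klee–Minty cube, lower bound, panel count data

## 1. Introduction

With interval-censored or panel count data, the baseline function of a semi-parametric model is usually estimated by a step function. Much of the computation goes into deciding which jumps are zero. An active set method holds some jumps at zero, maximizes over the others, and then releases the constraint with the most negative Lagrange multiplier. The generalized Rosen (GR) algorithm (Zhang and Jamshidian, 2004) has this form, as do the algorithms of Simar (1976) and Groeneboom et al. (2008).

Wang, Ye and Cao (2019), henceforth WYC, interleave single GR steps with exact updates of the regression coefficient. They call the method block coordinate ascent with one-step GR (BCA1SG). Their Theorem 3 shows that its outer loop is finite but does not bound its length. They report short computing times and suggest that adapting the number of GR steps may shorten them further. One might therefore hope to replace "finite" by a polynomial in the number $m$ of constraints.

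Exponential examples are known for related methods in general optimization. Klee and Minty (1972) gave one for the simplex method, and Zadeh (1973) for network flows. De Loera et al. (2020) treated Wolfe's minimum-norm-point method, and Bach et al. (2025) treated active set methods that maximize a convex function. The closest result is that of Disser and Mosis (2026). They embed linear programs in least squares problems through a large penalty and obtain an exponential example for the Lawson–Hanson algorithm. These results do not settle the question for a likelihood. Its terms have a prescribed form and integer multiplicities, so precision must be paid for in sample size. Moreover, the BCA1SG subroutine need not move straight toward the solution of its subproblem, and it can activate unintended constraints on the way. We know of no earlier superlinear lower bound, in the sample size, on the number of outer iterations for either model.

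In this paper, we construct data sets that force $n^{2-o(1)}=2^{\Omega(m)}$ outer iterations, and we prove a matching upper bound for a class of problems containing them. The construction starts from two known ideas. Its skeleton is a network of the kind used by Zadeh (1973), which is a doubled form of the Klee–Minty cube of Kitahara and Mizuno (2011). Its equalities are enforced by curvature, as in Disser and Mosis (2026). We add three devices:

- The curvature is graded across the network, so that doubling the number of iterations multiplies the sample size by only about $\sqrt2$.
- Each constraint is split into two unequal copies, which orders the multipliers without exponentially fine perturbations.
- The resulting binary counter tolerates arbitrary corruption of its low digits, so the path taken by the subroutine does not matter.

Section 2 describes the likelihoods and the outer loop. Section 3 states the bounds, Section 4 gives the construction, and Section 5 concludes. All proofs are in the Supplementary Material that follows Section 5.

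## 2. Preliminaries

### 2.1 *The two likelihoods*

Let $0=T_0<T_1<\cdots<T_m$ be the observation times. Write $\Lambda_j=\Lambda(T_j)$, with $\Lambda_0=0$, and $x_l=\Lambda_l-\Lambda_{l-1}$. As in Section 4 of WYC, the parameters are $\boldsymbol\beta\in\mathbb R^d$ and $\boldsymbol x\geqslant\boldsymbol 0$.

Put $\Lambda_Z=e^{\boldsymbol\beta^T\boldsymbol Z}\Lambda$. In the Cox model, a subject censored in $(U,V]$ contributes $\log\{e^{-\Lambda_Z(U)}-e^{-\Lambda_Z(V)}\}$ to the log-likelihood $\ell(\boldsymbol\beta,\boldsymbol x)$, where $\Lambda(\infty)=\infty$. In the Poisson panel count model, an interval $(U,V]$ between visits with $N$ events contributes $N\log\{\Lambda_Z(V)-\Lambda_Z(U)\}-\{\Lambda_Z(V)-\Lambda_Z(U)\}$. In both cases,
$$F(\boldsymbol x):=\ell(\boldsymbol 0,\boldsymbol x)=\sum_I w_I\,\phi\{x(I)\}-\sum_{l=1}^m a_lx_l,\qquad x(I)=\sum_{l\in I}x_l. \tag{1}$$
Here each $I$ is an interval of indices, the $w_I$ are positive integers, and $a_l\in\{0,\ldots,n\}$. The function $\phi(u)$ is $\log(1-e^{-u})$ in the first model and $\log u$ in the second. We write $g_l=\partial F/\partial x_l$.

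### 2.2 *The outer loop of BCA1SG*

We consider data for which the update of $\boldsymbol\beta$ always returns $\boldsymbol 0$. The multiplier of an active constraint $x_l\geqslant0$ is then $-g_l$.

DEFINITION 1: A pair $(\boldsymbol x,\mathcal A)$ is a *face optimum* if $\boldsymbol x\geqslant\boldsymbol 0$, $F(\boldsymbol x)$ is finite, $x_l=0$ for $l\in\mathcal A$, and $g_l=0$ for $l\notin\mathcal A$.

DEFINITION 2: Let $\boldsymbol x^0\geqslant\boldsymbol 0$ vanish on $\mathcal A^0$. A *run* from $(\boldsymbol x^0,\mathcal A^0)$ is a sequence of face optima $(\boldsymbol x^t,\mathcal A^t)$, $t\geqslant1$, with $\mathcal A^1\supseteq\mathcal A^0$ and $F(\boldsymbol x^0)\leqslant F(\boldsymbol x^1)\leqslant\cdots$. It stops at the first $t$ for which $\max_l g_l(\boldsymbol x^t)\leqslant0$. At every other $t$, it *releases* one index $e_t$ maximizing $g_l(\boldsymbol x^t)$, and $\mathcal A^{t+1}\supseteq\mathcal A^t\setminus\{e_t\}$.

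As in Theorem 3 of WYC, each call of the subroutine is taken to its limit. The subroutine only adds constraints and never decreases the likelihood. By Theorems 1 and 2 of WYC, its outputs are face optima under their conditions (C1)–(C7). The outer iterates therefore form a run.

Definition 2 does not mention the scaling matrix $W$, the line search, or the number of GR steps per update of $\boldsymbol\beta$. A lower bound for runs covers all convergent choices of these. It also covers the full GR algorithm, and Simar's algorithm applied to the increments $\boldsymbol x$.

## 3. The Number of Outer Iterations

### 3.1 *The lower bound*

THEOREM 1: *Fix either model and $d\geqslant1$. For every sufficiently large integer $K$, there is a data set with $n\asymp K^{15}2^{K/2}$ subjects and $m=18K+1$ observation times that has the following properties.*

*(a) Each subject has at most two observation times, at most two events, and covariates in $\{0,\pm1\}^d$. On the feasible points where $\ell$ is finite, $\ell$ is real-analytic and satisfies conditions (C1)–(C3) and (C5)–(C7) of WYC. The update of $\boldsymbol\beta$ always returns $\boldsymbol 0$. The MLE is unique and has $\widehat\Lambda(T_m)\leqslant2$.*

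*(b) There is an initial value from which every run has more than $2^{K-3}$ iterations and satisfies*
$$\max\ell-\ell(\boldsymbol 0,\boldsymbol x^t)\geqslant K\geqslant\log n,\qquad 1\leqslant t\leqslant2^{K-3}.$$

*In particular, the number of outer iterations is $\Omega\{n^2/(\log n)^{30}\}$ and at least $2^{m/18-4}$.*

The remaining condition (C4) concerns the user's choice of $W$ and not the data. The likelihood gap in (b) shows that the iterations are not spent on negligible final digits.

The initial value in Theorem 1 has active constraints. Some restriction on the start is unavoidable for arbitrary subroutines, since one started with no active constraints could go directly to the MLE. For a concrete subroutine, an interior start is also slow. Consider the following conditions.

(R1) $W$ is the diagonal part of $-\nabla^2_{\boldsymbol x}\ell$ plus $\epsilon_0I$, with $0<\epsilon_0\leqslant1$.

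(R2) Along the search direction $\boldsymbol v$, the first trial step $\alpha$ is the smaller of a constant $\bar\alpha\geqslant1$ and the largest feasible step. It is multiplied by a constant $\eta\in(0,1)$ until $F(\boldsymbol x+\alpha\boldsymbol v)\geqslant F(\boldsymbol x)+\xi\alpha\boldsymbol g^T\boldsymbol v$, where $\xi\in(0,1)$ is fixed.

Condition (R1) covers the choice in the simulations of WYC, and (R2) is standard Armijo backtracking.

COROLLARY 1: *Under (R1) and (R2), the observation times in Theorem 1 can be chosen so that (b) holds for BCA1SG started at $\Lambda^{(0)}(t)=t$ with no active constraints.*

This is the initial value in the panel count application of WYC.

### 3.2 *A matching upper bound*

THEOREM 2: *Suppose that (R1) and (R2) hold, that $\boldsymbol\beta$ stays at $\boldsymbol 0$ (for example, there are no covariates), and that each call of the subroutine returns a face optimum. Suppose also that (1) has a unique maximizer, with $\widehat\Lambda(T_m)\leqslant\bar\Lambda$. Then, from any initial value, BCA1SG stops after $O\{m^5n^2\log(2mn)\}$ outer iterations. The implied constant depends only on $\bar\Lambda$, $\xi$ and $\eta$.*

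The proof turns geometric progress into exact termination, in the manner of Kitahara and Mizuno (2013). Fujishige et al. (2025) give a related bound for nonnegative least squares. By Theorems 1 and 2, the worst case over this class, with $\bar\Lambda=2$ and $m=O(\log n)$, is $n^2$ up to powers of $\log n$.

A classical argument (Csiszár and Tusnády, 1984) shows that the examples are not equally hard for all methods.

PROPERTY 1: *On the interval-censored data of Theorem 1, the EM algorithm of Turnbull (1976), applied to the pooled sample from uniform masses, comes within 1 of $\max\ell$ in $O(n\log\log n)$ iterations.*

## 4. Construction of the Data

### 4.1 *Records, gates and links*

We use three types of records.

| Type | Interval-censored data | Panel count data | Contribution to $F$ |
|---|---|---|---|
| I at $T$ | left-censored at $T$ | one visit at $T$, two events | $\psi\{\Lambda(T)\}$ |
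| II at $T$ | right-censored at $T$ | one visit at $T$, no events | $-\Lambda(T)$ |
| III on $(T,T']$ | censored in $(T,T']$ | visits $T,T'$ with counts $0,1$ | $\chi\{\Lambda(T')-\Lambda(T)\}-\Lambda(T)$ |

For interval-censored data, $\psi=\chi=\phi$, and we put $\omega=\log2$. For panel count data, $\psi(u)=2\log u-u$ and $\chi(u)=\log u-u$, and we put $\omega=1$. In both cases $\psi'(\omega)=1$ and $\psi''<0$. As $u\to0$, we have $\chi'(u)=1/u+O(1)$ and $-\chi''(u)\asymp u^{-2}$.

A record of type III spanning an increment $h$ thus supplies curvature of order $h^{-2}$. Its gradient can be cancelled by only $O(h^{-1})$ records of types I and II. This is the source of the exponent 2.

For $0\leqslant k\leqslant K$, set
$$f=K^5,\qquad h_k=K^{-8}2^{(k-K)/2},\qquad \rho_k=h_k^2/K^2,\qquad c_k=kK^8\rho_k,\qquad \theta_k=\frac34-\frac{k}{4K}.$$
For $k\geqslant1$, these satisfy
$$c_k-2c_{k-1}=K^8\rho_k,\qquad c_k\leqslant h_k/K,\qquad fc_K=K^{-4},\qquad(\theta_{k-1}-\theta_k)f=K^4/4. \tag{2}$$

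We call the observation times *nodes*. Level 0 is the single node $T_1$, also written $P_0=Q_0$. Levels $1,\ldots,K$ follow in order. Level $k$ consists of a node $P_k$, then eight consecutive pairs of nodes, and then a node $Q_k$. The nodes $P_k$ and $Q_k$ are *hubs*. The increment between the two nodes of a pair is a *gate*.

The eight gates of level $k$ are grouped, in order, into four *walls* $A_k,B_k,C_k,D_k$ of two gates each. The two gates $e$ of a wall have *shares* $\pi_e=\theta_k$ and $\pi_e=1-\theta_k$. Each wall, and each of its gates, is assigned a tail and a head among the hubs.

| Wall | Tail | Head | Reference value of its gates |
|---|---|---|---|
| $A_k$ | $P_{k-1}$ | $P_k$ | $0$ |
| $B_k$ | $Q_k$ | $Q_{k-1}$ | $0$ |
| $C_k$ | $P_k$ | $Q_{k-1}$ | $c_k$ |
| $D_k$ | $P_{k-1}$ | $Q_k$ | $c_k$ |

The reference point $\boldsymbol x^\circ$ has these gate values and $x_1^\circ=\omega$. Every other increment ending at a node of level $k$ equals $h_k$.

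Each gate $e$ of level $k$ has two *links*, also said to be of level $k$. One joins its left node to its tail, and the other joins its right node to its head. Consider such a link $s$, with endpoints $T<T'$, and let $b_s=\Lambda^\circ(T')-\Lambda^\circ(T)\asymp h_k$. We include

- $w_s=\lceil2\pi_eb_s^2/\rho_k\rceil\asymp K^2$ records of type III on $(T,T']$;
- $p_s=\lceil w_s/b_s\rceil\asymp K^2/h_k$ records of type I at $T$, and $p_s$ records of type II at $T'$.

Finally, we add $f$ records of type I at $P_K$ and $f$ records of type II at $Q_K$. This *base sample* has size of order $K^{10}2^{K/2}$.

The data set of Theorem 1 contains $K^5$ copies of the base sample for each of the $2d$ signed coordinate vectors $\boldsymbol Z$. Multiplying the objective by a positive constant does not change its runs. In the analysis of this construction, $F$ therefore denotes (1) for the base sample.

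### 4.2 *The counter*

Let $\mathcal S=\{\boldsymbol x\geqslant\boldsymbol 0:F(\boldsymbol x)\geqslant F(\boldsymbol x^\circ)-K^{-4}\}$. An initial value is *admissible* if $\boldsymbol x^0\in\mathcal S$ and $\mathcal A^0$ contains the eight gates of $A_{K-1},B_{K-1},A_K,B_K$. One example is $\boldsymbol x^\circ$ with its zero increments active. We prove Theorem 1(b) for every admissible initial value. All runs below start from one, so they stay in $\mathcal S$.

A gate is *closed* if it belongs to $\mathcal A$. A wall is *engaged* if it has a closed gate.

DEFINITION 3: Level $k\geqslant1$ is *down* if its closed gates are exactly those of $A_k$ and $B_k$. It is *up* if they are exactly those of $C_k$ and $D_k$. In either case it is *settled*. It is *jammed* if $A_k$ and $C_k$ are both engaged, or $B_k$ and $D_k$ are both engaged. When levels $k,\ldots,K$ are settled, level $k$ is *taut* if an even number of them are up, and *relaxed* otherwise.

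Taut and relaxed play the roles of the binary digits 0 and 1. The first lemma shows that the likelihood stays low until the leading digit changes.

LEMMA 1: *At a face optimum in $\mathcal S$, levels $K-1$ and $K$ are not jammed. If level $K$ is down, then $F(\boldsymbol x)\leqslant\max F-K^{-4}/2$.*

The second shows that a digit 0 is left alone until all lower digits equal 1.

LEMMA 2: *Suppose that at some iteration levels $k,\ldots,K$ are settled and level $k$ is taut. Then the run neither stops nor releases a gate above level $k$. If it releases a gate of level $k$, then $\max_lg_l\leqslant f$, and levels $1,\ldots,k-1$ are settled and relaxed.*

We call an iteration at which the hypotheses of Lemma 2 hold and a gate of level $k$ is released a *$k$-event*. After a $k$-event, the subroutine may disturb levels far below $k$. It cannot jam the nearest $L=\lceil\log_2K\rceil$ levels.

LEMMA 3: *Let $t$ be a $k$-event and $t'\geqslant t$. If no gate above level $k$ is released at iterations $t,\ldots,t'-1$, then no level $i\geqslant k-L$ is jammed at iteration $t'$.*

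These $L$ levels are enough to sustain exponential growth with base 2.

LEMMA 4: *Let $t$ be a $k$-event. Let $t^*\leqslant\infty$ be the first later iteration at which the run stops or releases a gate above level $k$. Then $t^*-t\geqslant2^{k-2}$.*

## 5. Discussion

The finite termination theorem of WYC cannot be strengthened to a bound polynomial in $m$, even in two of the models for which BCA1SG was designed. Nor can it be strengthened to $m^{O(1)}n^{2-\epsilon}$ for any $\epsilon>0$. Adapting the number of GR steps or using the full Hessian does not remove the obstruction. A better guarantee requires a change such as a different release rule or a restricted initial value.

The examples are adversarial and asymptotic, and we have not optimized the power of $\log n$. They do not conflict with the good performance that WYC observed. We have not treated degradation data or subroutines stopped at a positive tolerance. Theorem 2 also leaves open whether a moving regression coefficient can raise the exponent above 2.

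## Supplementary Material

In Sections S1–S4, $K$ is sufficiently large. Implied constants for the base sample are absolute unless stated otherwise.

### S1. Displacements and the proof of Lemma 1

For feasible $\boldsymbol x$, put $\tau=x_1-\omega$ and $u_j=\Lambda_j-\Lambda_j^\circ-\tau$, so that $u_1=0$. Put $y_k=u(P_k)-u(Q_k)$. For a link $s$ of level $k(s)$, let $\delta_s$ be the value of $u$ at its gate node minus the value at its hub. Define
$$E=\sum_s\frac{\delta_s^2}{\rho_{k(s)}},\qquad S_k=\sum_{k(s)\leqslant k}|\delta_s|.$$
There are 16 links per level and $\rho_k$ grows geometrically, so $S_k=O(\sqrt{E\rho_k})$.

For a gate $e$, let $\sigma_e=x_e^\circ+u(\text{head})-u(\text{tail})$. This quantity depends only on the wall. If $\delta_e^+$ and $\delta_e^-$ belong to the links to the head and the tail, then
$$x_e=\sigma_e+\delta_e^+-\delta_e^-. \tag{3}$$

LEMMA S1: *At a feasible point, the hubs of level $k$ satisfy $|u|\leqslant c_k+S_k$, its other nodes satisfy $|u|\leqslant c_k+2S_k$, and its gates satisfy $x_e\leqslant3c_k+4S_k$. If level $k$ is jammed, then $3S_k\geqslant K^8\rho_k$.*

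*Proof.* By (3), $\sigma_e\geqslant-|\delta_e^+|-|\delta_e^-|$ for every gate, and $\sigma_e\leqslant|\delta_e^+|+|\delta_e^-|$ for every closed gate. Hence
$$u(P_k)=\sum_{i\leqslant k}\sigma(A_i)\geqslant-S_k,\qquad u(Q_k)=-\sum_{i\leqslant k}\sigma(B_i)\leqslant S_k.$$
It follows that
$$u(P_k)=c_k+u(Q_{k-1})-\sigma(C_k)\leqslant c_k+S_k,\qquad u(Q_k)=\sigma(D_k)-c_k+u(P_{k-1})\geqslant-c_k-S_k.$$
The bounds for the other nodes and the gates follow from those for the hubs. Finally, by (2),
$$\sigma(A_k)+\sigma(C_k)=\sigma(B_k)+\sigma(D_k)=c_k-y_{k-1}\geqslant K^8\rho_k-2S_{k-1}.$$
At a jammed level, one of these two sums is at most $S_k$. ∎

Consider the convex set $\mathcal R=\{\boldsymbol x\geqslant\boldsymbol 0:E\leqslant K^{-2},\ |\tau|\leqslant1/4\}$. On $\mathcal R$, at level $k$, we have $|\delta_s|\leqslant K^{-2}h_k$ and $u_j=O(h_k/K)$. Thus every increment other than a gate is positive, and $\Lambda_j-\Lambda_1=O(h_k)$.

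Let $\mu_j$ be the number of type I records at node $j$. Then $\mu_j=O(K^2/h_k)$ at level $k$, and $\mu_1\geqslant2^{K/2}$. Let $f_j$ equal $f$ at $P_K$, $-f$ at $Q_K$, and zero elsewhere. Put $\zeta=\psi'(\Lambda_1)-1$.

A link $s$ of a gate $e$ of level $k$ spans the increment $b_s\pm\delta_s$, with the plus sign when its gate node lies to the right of its hub. On $\mathcal R$,
$$w_s\chi'(b_s\pm\delta_s)-p_s=\mp\kappa_s\delta_s+O(K^2),\qquad \kappa_s:=\frac{w_s}{b_s(b_s\pm\delta_s)}=\frac{2\pi_e}{\rho_k}\{1+O(K^{-2})\}.$$
Also $\mu_j\{\psi'(\Lambda_j)-1\}=\mu_j\zeta+O(K^2)$, and each node lies on at most eight links. Therefore
$$\frac{\partial F}{\partial\Lambda_j}=\sum_{s:\ j\text{ is its hub}}\kappa_s\delta_s-\sum_{s:\ j\text{ is its gate node}}\kappa_s\delta_s+f_j+r_j,\qquad r_j=\mu_j\zeta+O(K^2). \tag{4}$$
At $\boldsymbol x^\circ$, the $\delta_s$ and $\zeta$ vanish, so
$$\nabla F(\boldsymbol x^\circ)^T(\boldsymbol x-\boldsymbol x^\circ)=fy_K+O(K^3)\big(|\tau|+\max_j|u_j|\big). \tag{5}$$
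On $\mathcal R$ we also have $-w_s\chi''\asymp1/\rho_{k(s)}$ and $-\psi''\asymp1$. For $\boldsymbol x,\boldsymbol x'\in\mathcal R$, Taylor's formula gives
$$F(\boldsymbol x)+\nabla F(\boldsymbol x)^T(\boldsymbol x'-\boldsymbol x)-F(\boldsymbol x')\asymp\sum_s\frac{(\delta_s'-\delta_s)^2}{\rho_{k(s)}}+\sum_j\mu_j(\Lambda_j'-\Lambda_j)^2. \tag{6}$$

*Proof of Lemma 1.* For $\boldsymbol x\in\mathcal S\cap\mathcal R$, relations (5) and (6) and Lemma S1 give
$$E+\mu_1\tau^2=O\big(K^{-4}+fc_K+f\sqrt{E\rho_K}+K^3|\tau|\big).$$
Absorbing the last two terms into the left side, we obtain
$$E+\mu_1\tau^2=O(K^{-4}+f^2\rho_K+K^6/\mu_1)=O(K^{-4}). \tag{7}$$
So $E<K^{-2}$ and $|\tau|<1/4$ on $\mathcal S\cap\mathcal R$. Since $\mathcal S$ is convex and contains $\boldsymbol x^\circ$, it follows that $\mathcal S\subseteq\mathcal R$.

For $i\in\{K-1,K\}$, (7) gives $S_i=O(K^7\rho_i)$. By Lemma S1, these levels are not jammed.

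If level $K$ is down, then
$$y_K=\sigma(A_K)+\sigma(B_K)+y_{K-1}\leqslant2c_{K-1}+3S_K\leqslant\{1+o(1)\}c_K.$$
By (7), $\tau$ is exponentially small in $K$. Concavity and (5) then give $F(\boldsymbol x)-F(\boldsymbol x^\circ)\leqslant\{1+o(1)\}fc_K$.

For comparison, start from $\boldsymbol x^\circ$. Raise $\Lambda$ by $c_K$ at $P_K$ and at the nodes linked to it. Lower $\Lambda$ by $c_K$ at $Q_K$ and at the nodes linked to it. The resulting point is feasible and has $E=\tau=0$ and $y_K=2c_K$. By (5) and (6), its value exceeds $F(\boldsymbol x^\circ)$ by
$$2fc_K+O(K^3c_K+K^{10}c_K^2)=\{2+o(1)\}fc_K.$$
Since $fc_K=K^{-4}$, the lemma follows. ∎

### S2. Multipliers and the proofs of Lemmas 2 and 3

Fix a face optimum in $\mathcal S$. Only gates can have $g_l\ne0$. We have $\partial F/\partial\Lambda_j=g_j-g_{j+1}$, with $g_{m+1}=0$. This derivative is zero at a hub, $g_e$ at the right node of gate $e$, and $-g_e$ at its left node.

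Summing (4) over all nodes gives $\sum_jr_j=0$. Hence $|\zeta|\sum_j\mu_j=O(K^3)$, and so $\sum_j|r_j|=O(K^3)$. For a gate $e$ of level $k$, equation (4) at its two nodes and equation (3) give
$$|\delta_e^\pm|=O\{\rho_k(|g_e|+K^3)\},\qquad \frac{\pi_e(\sigma_e-x_e)}{\rho_k}=g_e+O(K^3+K^{-2}|g_e|). \tag{8}$$
Adding (4) over a hub $v$ and the nodes linked to it gives
$$\sum_{e:\ \text{head }v}g_e-\sum_{e:\ \text{tail }v}g_e=f_v+r_v',\qquad\sum_v|r_v'|=O(K^3). \tag{9}$$

LEMMA S2: *If $\max_lg_l\leqslant f$, then $S_i=O(K^6\rho_i)$ for every $i$, and no level is jammed.*

*Proof.* View the gates as arcs from tail to head, and call $e$ *compressed* if $g_e<-f$. A compressed gate is closed, so $\sigma_e<0$ by (8). Around a directed cycle, $\sum\sigma_e=\sum x_e^\circ\geqslant0$. Hence no directed cycle consists of compressed gates.

Given a compressed gate $e$, let $H$ be the set of hubs reachable from its head along compressed gates, including the head itself. Then $e$ enters $H$. Every gate leaving $H$ has $g\geqslant-f$, and every gate entering $H$ has $g\leqslant f$. Summing (9) over $H$ gives $g_e\geqslant-O(Kf)$. Thus $|g_e|=O(K^6)$ for all gates. Now apply (8) and Lemma S1. ∎

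The *tension* $G$ of a wall is the sum of $g_e$ over its two gates. It is zero unless the wall is engaged.

Suppose that both gates are closed and $G=O(f)$. With $z=\sigma/\rho_k$, (8) gives $g_e=\pi_ez+O(K^3+K^{-2}|z|)$. Adding the two equations shows that $z=G+O(K^3)$. Hence
$$g_e=\pi_eG+O(K^3)\quad\text{if both gates are closed and }G=O(f). \tag{10}$$
If only one gate is closed, it has $g_e=G$. In that case, (8) for the other gate gives $\sigma/\rho_k\geqslant-O(K^3)$, and then (8) for the closed gate gives $G\geqslant-O(K^3)$. So a wall with $G=-f+O(K^3)$ has both gates closed.

Put $X_k=G(A_k)-G(C_k)$ and $Y_k=G(B_k)-G(D_k)$. Up to errors whose absolute values sum to $O(K^3)$, equations (9) read
$$X_K=Y_K=f,\qquad X_{k-1}=G(A_k)+G(D_k),\qquad Y_{k-1}=G(B_k)+G(C_k)\qquad(k\geqslant2). \tag{11}$$
A down level therefore passes $(X,Y)$ to the next lower level unchanged, and an up level passes $(-Y,-X)$. Let $\gamma_k$ be the largest $g_e$ at level $k$.

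LEMMA S3: *Suppose that the levels above $k$ are settled and level $k$ is not jammed. Then exactly two walls of level $k$ are engaged, each with tension $\pm f+O(K^3)$. Moreover:*

*(i) If level $k$ is settled and relaxed, both tensions are negative and $\gamma_k\leqslant0$.*

*(ii) Otherwise, at least one tension is positive and $\gamma_k\geqslant\theta_kf-O(K^3)$.*

*(iii) If level $k$ is settled and taut, both tensions are positive and $\gamma_k=\theta_kf+O(K^3)$.*

*Proof.* Let $\varepsilon=1$ if an even number of the levels above $k$ are up, and $\varepsilon=-1$ otherwise. By (11), both $X_k$ and $Y_k$ equal $\varepsilon f+O(K^3)$, uniformly in $k$. Since the level is not jammed, exactly one of $A_k,C_k$ and exactly one of $B_k,D_k$ is engaged. An engaged $A_k$ or $B_k$ has tension $\varepsilon f+O(K^3)$. An engaged $C_k$ or $D_k$ has tension $-\varepsilon f+O(K^3)$.

This gives the signs in (i) and (iii). Conversely, if both tensions are negative, then both walls are fully closed, and the level is settled and relaxed. The claims about $\gamma_k$ follow from (10) and $\theta_k\geqslant1/2$, together with $g_e=G$ when $e$ is the only closed gate of its wall. ∎

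*Proof of Lemma 2.* By Lemma S3 and (2), $\gamma_k=\theta_kf+O(K^3)$ is positive and exceeds $\gamma_i$ for all $i>k$. This proves the first claim.

If a gate of level $k$ is released, then $\max_lg_l=\gamma_k\leqslant f$. By Lemma S2, no level is jammed. Apply Lemma S3 to $i=k-1,k-2,\ldots,1$ in turn. Case (ii) would give $\gamma_i\geqslant\gamma_k+K^4/4-O(K^3)>\gamma_k$, which is impossible. So each of these levels is settled and relaxed. ∎

*Proof of Lemma 3.* Write $\boldsymbol x=\boldsymbol x^t$ and $\boldsymbol x'=\boldsymbol x^{t'}$, and put $E'=\sum_s(\delta_s'-\delta_s)^2/\rho_{k(s)}$. By Lemmas 2 and S2,
$$S_i(\boldsymbol x')=O\big(K^6\rho_i+\sqrt{E'\rho_i}\big)\quad\text{for all }i. \tag{12}$$
The gates above level $k$ that are closed at $t$ are still closed at $t'$. Hence, by Lemma S1 and (12),
$$\nabla F(\boldsymbol x)^T(\boldsymbol x'-\boldsymbol x)=\sum_{e\in\mathcal A^t}g_ex_e'\leqslant f\sum_{e\text{ of level}\leqslant k}x_e'=O\big(fc_k+f\sqrt{E'\rho_k}\big).$$
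Since $F(\boldsymbol x')\geqslant F(\boldsymbol x)$, (6) bounds $E'$ by a constant times the left side. Thus $E'=O(fc_k+f^2\rho_k)=O(K^{14}\rho_k)$.

For $i\geqslant k-L$ we have $\rho_k\leqslant2K\rho_i$. So (12) gives $S_i(\boldsymbol x')=O(K^{15/2}\rho_i)$, and level $i$ is not jammed by Lemma S1. ∎

### S3. Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* Define $N_k=0$ for $k\leqslant0$, and $N_k=1+\sum_{i=k-L}^{k-1}N_i$ for $k\geqslant1$. Then $N_k\leqslant2^{k-1}$, and $N_{k+1}=2N_k-N_{k-L}$ for $k\geqslant1$. So $N_k/2^{k-1}$ starts at 1 and decreases by at most $2^{-L-1}\leqslant1/(2K)$ at each step. Hence $N_k\geqslant2^{k-2}$ for $1\leqslant k\leqslant K$.

We prove $t^*-t\geqslant N_k$ by induction on $k$. This is clear if $k=1$ or $t^*=\infty$. Otherwise, let $j=\max(1,k-L)$. By Lemma 3, no level $i\geqslant j$ is jammed at iterations $t,\ldots,t^*$. Closing a further gate of a settled level would jam it. During this period, therefore, a settled level $i\geqslant j$ keeps its state until one of its own gates is released.

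Let $t_1$ be the first iteration after $t$ at which the run stops or releases a gate of a level $i\geqslant j$ with $i\ne k$. Then $t<t_1\leqslant t^*$. At $t_1$, every such level $i$ is in the same state as at $t$.

We claim that level $k$ is settled and relaxed at $t_1$. Suppose not. By Lemma S3, $\gamma_k\geqslant\theta_kf-O(K^3)$, so the run neither stops nor releases a gate above level $k$. There are two cases for the engaged walls of level $k$.

- *Both tensions are positive.* The walls are $A_k,B_k$ or $C_k,D_k$. By (11), $X_{k-1}$ and $Y_{k-1}$ equal $f+O(K^3)$, as they did at $t$. Levels $j,\ldots,k-1$ were relaxed at $t$, by Lemma 2. So their engaged walls again have tension $-f+O(K^3)$.
- *The tensions have opposite signs.* The walls are $A_k,D_k$ or $B_k,C_k$. By (11), $X_{k-1}$ and $Y_{k-1}$ are $O(K^3)$, and so are all tensions at levels $j,\ldots,k-1$.

In both cases, (10) gives $\gamma_i\leqslant O(K^3)<\gamma_k$ for $j\leqslant i<k$. This contradicts the definition of $t_1$ and proves the claim.

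Level $k$ has thus switched between down and up, while the other levels $i\geqslant j$ have not. So levels $j,\ldots,k-1$ are all taut at $t_1$.

For $j\leqslant i\leqslant k$, let $s_i$ be the first iteration at or after $t_1$ at which the run stops or releases a gate of level at least $i$. Then $t_1=s_j\leqslant\cdots\leqslant s_k\leqslant t^*$. At $s_i$, levels $i,\ldots,K$ are in the same states as at $t_1$. For $i<k$, Lemma 2 shows that $s_i$ is an $i$-event, and the induction hypothesis gives $s_{i+1}-s_i\geqslant N_i$. Summing, $t^*-t\geqslant1+\sum_{i=j}^{k-1}N_i=N_k$. ∎

*Proof of Theorem 1.* The sizes and the form of the records were given in Section 4.1. The full log-likelihood is
$$\ell(\boldsymbol\beta,\boldsymbol x)=K^5\sum_{i=1}^d\{F(e^{\beta_i}\boldsymbol x)+F(e^{-\beta_i}\boldsymbol x)\}.$$
It is analytic where it is finite, which gives (C7).

Every node is joined to time 0 by a chain of intervals from records of types I and III. So the sums $x(I)$ determine $\boldsymbol x$, and $F$ is strictly concave. This gives (C2).

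In both models, $b\mapsto\phi(e^bu)$ is concave. Hence $b\mapsto F(e^b\boldsymbol x)$ is strictly concave whenever $F(\boldsymbol x)$ is finite. By symmetry, $\boldsymbol\beta=\boldsymbol 0$ is the only stationary point in $\boldsymbol\beta$, and it is the maximizer. This gives (C3) and (C6). Together with the strict concavity of $F$, it gives (C5) and the uniqueness of the MLE.

The last node carries type II records, so $a_l\geqslant1$ for all $l$. Thus $F$ is bounded above, and its superlevel sets are compact and exclude $\boldsymbol 0$. On such a set, $F(e^b\boldsymbol x)\to-\infty$ uniformly as $b\to\infty$. Since $\ell(\boldsymbol\beta,\boldsymbol x)\leqslant\ell(\boldsymbol 0,\boldsymbol x)$, condition (C1) follows. The MLE lies in $\mathcal S\subseteq\mathcal R$, so $\widehat\Lambda(T_m)\leqslant2$. This proves (a).

For (b), take any admissible initial value. By Lemma 1, levels $K-1$ and $K$ are down at iteration 1, and each stays down until one of its gates is released. Consider the first iteration at which the run stops or releases a gate of one of these two levels. If it exists, it is a $(K-1)$-event by Lemma 2, and Lemma 4 applies. Whether or not it exists, the run has more than $2^{K-3}$ iterations, and level K is down during the first $2^{K-3}$ of them. By Lemma 1, the gap in $\ell$ at those iterations is at least $2dK^5\cdot K^{-4}/2\geqslant K$. ∎

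### S4. Proof of Corollary 1

Call the gates of $A_{K-1},B_{K-1},A_K,B_K$ the *initial gates*. Obtain $\boldsymbol x^\flat$ from $\boldsymbol x^\circ$ by adding $\rho_k$ to each gate of $A_k$ and $B_k$ for $k\leqslant K-2$, and adding $f\rho_K$ to the increment ending at $P_K$. The only zero increments of $\boldsymbol x^\flat$ are the initial gates.

At $\boldsymbol x^\flat$ we have $\tau=0$. The displacements $u_j$ are $O(\rho_k)$ at level $k<K$ and $O(f\rho_K)$ at level $K$. So $\boldsymbol x^\flat\in\mathcal R$, and (5) and (6) give $F(\boldsymbol x^\flat)\geqslant F(\boldsymbol x^\circ)-O(K^{-8})$.

Since $Q_K$ is the last node, summing (4) over $j\geqslant l$ gives $g_l(\boldsymbol x^\circ)\leqslant O(K^3)$ for every $l$. All second partial derivatives of (1) are nonpositive. A link from $P_{K-1}$ to a gate of $D_K$ spans all the initial gates and the increment ending at $P_K$. Lengthening that increment therefore lowers $g_e$ by $\Omega(f)$ at each initial gate. Hence $g_e(\boldsymbol x^\flat)<0$ at all eight.

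Now fix $K$, and let $\boldsymbol x^\epsilon$ be $\boldsymbol x^\flat$ with the initial gates set to $\epsilon>0$. The likelihood depends only on the order of the observation times, so we may choose $T_l-T_{l-1}=x_l^\epsilon$. The start $\Lambda^{(0)}(t)=t$ is then $\boldsymbol x^\epsilon$, which lies in $\mathcal S$ for small $\epsilon$.

Suppose that the current point is near $\boldsymbol x^\flat$ and the active set is a proper subset of the initial gates. Under (R1), the direction has $v_l=(\partial\ell/\partial x_l)/W_{ll}$ at every inactive index. So $\boldsymbol v$ is bounded, and its components at the inactive initial gates are negative and bounded away from zero. The product $\boldsymbol g^T\boldsymbol v$ is also bounded away from zero. None of these bounds depends on $\epsilon$.

For small $\epsilon$, the largest feasible step is therefore $O(\epsilon)$ and closes an initial gate. By (R2), this step is tried first, and by Taylor's formula it is accepted. After at most eight inner steps, the algorithm is at an admissible initial value. ∎

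### S5. Proof of Theorem 2

Here $F$ is a general function of the form (1). Let $\boldsymbol x^*$ be its maximizer, and let $(\boldsymbol x,\mathcal A)$ be a face optimum with $\gamma=\max_lg_l>0$. Put
$$\Delta=F(\boldsymbol x^*)-F(\boldsymbol x),\qquad M=\max_{l\in\mathcal A}x_l^*.$$

*Step 1: progress in one iteration.* Let $q_l=\sum_{I\ni l}w_I\phi'\{x(I)\}$. If $x_l>0$, then $q_l=a_l\leqslant n$. Every $I$ has $x(I)>0$. So an interval containing $l$ also contains the nearest index with a positive increment on one side of $l$. Hence $q_l\leqslant2n$ for every $l$.

In both models, $-\phi''$ is decreasing and at most $\phi'+(\phi')^2$. As $x_l$ increases from its current value, the curvature in that coordinate is therefore at most its current value $H_l$, and $H_l\leqslant q_l+q_l^2\leqslant6n^2$. Maximizing along the released coordinate $e$ gives
$$\Delta\geqslant\gamma^2/(12n^2). \tag{13}$$
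Under (R1), the first inner step after the release moves only $x_e$, and $H_e\leqslant W_{ee}\leqslant7n^2$. A step of length $\alpha$ gains at least $\alpha(1-\alpha/2)\gamma^2/W_{ee}$. So (R2) accepts a step $\alpha\geqslant\min\{1,2\eta(1-\xi)\}$, and the outer iteration gains $\Omega(\gamma^2/n^2)$.

*Step 2: an upper bound on $\Delta$.* By concavity,
$$\Delta\leqslant\sum_{l\in\mathcal A}g_lx_l^*\leqslant m\gamma M. \tag{14}$$
Together with (13), this gives $M>0$ and $\Delta\leqslant12m^2n^2M^2$.

*Step 3: a lower bound on $\Delta$.* We have $\max_j|\Lambda_j-\Lambda_j^*|\geqslant M/2$. Choose $\tilde{\boldsymbol x}$ on the segment from $\boldsymbol x^*$ to $\boldsymbol x$ with $\max_j|\tilde\Lambda_j-\Lambda_j^*|=M/2$. Then $F(\tilde{\boldsymbol x})\geqslant F(\boldsymbol x)$.

The $m+1$ numbers $\tilde\Lambda_j-\Lambda_j^*$, $0\leqslant j\leqslant m$, include zero. When sorted, they have a gap of length at least $r=M/(2m)$. Let $J$ be the set of indices above this gap, and put $z_l=1_J(l)-1_J(l-1)$. Then $\boldsymbol z\ne\boldsymbol 0$.

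Suppose first that $z(I)\ne0$ for some $I$ in (1). Then $|\tilde x(I)-x^*(I)|\geqslant r$, and both sums are at most $2\bar\Lambda$. Since $\nabla F(\boldsymbol x^*)^T(\tilde{\boldsymbol x}-\boldsymbol x^*)\leqslant0$, Taylor's formula gives $\Delta\geqslant|\phi''(2\bar\Lambda)|r^2/2$.

Otherwise, $F$ is affine along $\boldsymbol z$, with the integer slope $-\sum_la_lz_l$. If $z_l=1$ then $\tilde x_l\geqslant r$, and if $z_l=-1$ then $x_l^*\geqslant r$. So $\boldsymbol x^*+r\boldsymbol z$ and $\tilde{\boldsymbol x}-r\boldsymbol z$ are both feasible. Uniqueness of $\boldsymbol x^*$ forces the slope to be at most $-1$. Hence $\Delta\geqslant F(\tilde{\boldsymbol x}-r\boldsymbol z)-F(\tilde{\boldsymbol x})\geqslant r\geqslant r^2/\bar\Lambda$.

In both cases, $\Delta=\Omega(M^2/m^2)$.

*Step 4: counting.* By (14) and Step 3, $\gamma^2=\Omega(\Delta/m^4)$. By Step 1, each outer iteration multiplies $\Delta$ by at most $1-\Omega(m^{-4}n^{-2})$. For a given value of $M$, Steps 2 and 3 confine $\Delta$ to an interval whose endpoints have ratio $O(m^4n^2)$. So each value of $M$ occurs at $O\{m^4n^2\log(2mn)\}$ iterations. Since $M$ is a coordinate of $\boldsymbol x^*$, it takes at most $m$ values. ∎

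### S6. Proof of Property 1

Since $\widehat{\boldsymbol\beta}=\boldsymbol 0$, the pooled sample has the same maximum log-likelihood. Let $q_l$ now denote the probability of $(T_{l-1},T_l]$, with $T_{m+1}=\infty$. Let $I_i$ index the censoring interval of subject $i$, and let $\boldsymbol q^*$ be the MLE.

The EM update is $q_l^{t+1}=q_l^t\,n^{-1}\sum_{i:\,l\in I_i}1/q^t(I_i)$. When $q_l^*>0$, the weights $1/\{nq^*(I_i)\}$ sum to one over the subjects with $l\in I_i$. Jensen's inequality gives
$$\sum_lq_l^*\log\frac{q_l^{t+1}}{q_l^t}\geqslant\frac1n\sum_{i=1}^n\log\frac{q^*(I_i)}{q^t(I_i)}.$$
From uniform masses, the left sides sum over $t$ to at most $\log(m+1)$. The likelihood gap is nonincreasing, so after $t$ steps it is at most $n\log(m+1)/t$. Since $m=O(\log n)$, the claim follows. ∎
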